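# The Price of Hidden Change Points: Sharp Regret of Kolmogorov–Smirnov Restarts in Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $K$-armed bandit whose reward distributions are all redrawn from a prior at hidden change points of rate $\lambda$. Let $L=\ln(1/\lambda)$. We give a Kolmogorov–Smirnov (KS) restart rule that can be wrapped around any stationary algorithm. Suppose the prior gives mass $O(r^d)$ to KS balls of radius $r$, with $d>2$. Then the regret per change is at most $V+O(L+\sqrt V)$, where $V$ is the algorithm's regret when it is told the change points. For $d$-parameter exponential families, the additional regret caused by hiding the change points is $\Omega(\lambda^{-1/3})$ for $d=1$, $(B+o(1))L^2$ with an explicit $B$ for $d=2$, and $\Theta(L)$ for $d\ge3$. One algorithm, which knows only $K$ and $\lambda$, attains the optimal regret with its exact leading constant for every $d\ge2$.

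**Impact Statement.** Changes in the spread or shape of a reward may seem irrelevant to a player who maximizes its mean. We prove that observing them can reduce the regret per change from polynomial to polylogarithmic in $1/\lambda$. Converting rewards to binary outcomes before testing for a change destroys this gain.

**Index Terms.** Multi-armed bandits, Kolmogorov–Smirnov test, change detection, Bayes regret, Thompson sampling.

## I. Introduction

An actively adaptive bandit algorithm tests its rewards for a change and restarts when it finds one. Most such algorithms compare empirical means. Ghatak, Mohanty and Rahman [1] proposed comparing empirical distribution functions instead, in a model where all arms change together at Poisson times. Their analysis assumes a fixed variance and a minimum jump in the mean. It therefore leaves open the question behind the proposal: *how much regret can be saved by watching the whole distribution?*

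When the arms are redrawn at a fixed rate, expected regret is linear in the horizon, because each change forces new learning. The quantity to determine is the regret per change.

**Related Work:** The model with simultaneous redraws goes back at least to Mellor and Shapiro [2]. Worst-case guarantees [3], [4], black-box reductions [5], [6], and the Bayesian bounds of Min and Russo [7] have square-root form, corresponding to $\tilde O(\lambda^{-1/2})$ regret per change.

The closest works are those of Mukherjee and Maillard [8] and Komiyama, Fouché and Honda [9]. They avoid forced exploration when all means change together, under conditions on the sizes and spacing of the changes. The bounds in [9] for abrupt changes have square-root form. The logarithmic bounds in [8] involve inverse squared jumps of the means, which have infinite expectation when the means are redrawn from a density. Without detectability conditions, a missed change also contaminates later tests, a difficulty studied for mean tracking in [10].

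For stationary one-parameter bandits, Lai [11] found the constant in the $\ln^2T$ Bayes regret. Lemmas 5 and 7 adapt his index and his result to several parameters. The change of measure in Lemma 8 is classical in quickest detection [12]. Monitoring a frequently played arm appears in [9], and detection by disjoint confidence sets in [8], [13].

Our contributions are as follows.

- We reduce the non-stationary problem to the stationary one, with an additive loss, for nonparametric priors and arbitrary base algorithms (Theorem 1). No minimum jump, gap or spacing is assumed.
- We find the exact asymptotic optimal regret for exponential families with at least two parameters, and attain it without knowing the family or the prior (Theorem 2). For three or more parameters, the additive loss of the reduction has the optimal order.
- We show that no guarantee depending only on the means can match these bounds (Section V).

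## II. The $K$-Armed Non-Stationary Bandit Setting

Fix $K\ge2$. A change occurs before round 1, and independently with probability $\lambda$ before each later round. At a change, the vector of reward laws $\nu=(\nu_1,\dots,\nu_K)$ is drawn afresh from a prior $\Pi$. The player sees only the rewards of the arms played.

A *segment* is the period between two changes. Its length $H$ is geometric with mean $1/\lambda$. We often let a segment run forever and then cut it at the independent time $H$. Within a segment, the successive rewards of each arm may be regarded as drawn in advance.

Let $\Delta_a$ be the best mean minus the mean of arm $a$, and assume $\Delta_a\le\bar\Delta$. Write $\mathrm{gap}$ for the difference between the two largest means, and $D(F,G)=\sup_x|F(x)-G(x)|$ for the KS distance.

**Regret:** For an algorithm $\mathcal A$ with plays $a_t$, the regret per change is
$$\mathcal R(\mathcal A)=\limsup_{T\to\infty}\frac1{\lambda T}\,\mathbb E\sum_{t\le T}\Delta_{a_t}(t)=\limsup_{n\to\infty}\frac1n\sum_{l\le n}\mathbb EG_l, \tag{1}$$
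where $G_l$ is the regret in segment $l$. The expressions agree because the total length of $\lceil\lambda T\rceil$ segments differs from $T$ by $o(T)$ in mean. Put $\mathcal R^*=\inf_{\mathcal A}\mathcal R(\mathcal A)$.

For a stationary algorithm $\mathcal B$, let $V(\mathcal B)$ be its expected regret on a single segment, and put $V^*=\inf_{\mathcal B}V(\mathcal B)$. Given the past, each segment is a fresh stationary problem. Hence $\mathcal R^*\ge V^*$, and $V^*$ is the optimal regret when change points are announced. We call $\mathcal R^*-V^*$ the *price of hidden change points*.

**Definition 1.** The prior has *spread $d$* if there is a constant $C$ such that $\Pi(D(\nu_a,G)\le r)\le Cr^d$ for every arm $a$, distribution function $G$ and $r>0$.

This allows dependent arms and infinite-dimensional priors. For example, a Dirichlet process with nonatomic base measure has every spread $d$. Indeed, $D(\nu_a,G)\le r$ almost surely forces every stick-breaking weight to be at most $2r$.

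**Definition 2.** A *regular $d$-parameter model* has $\nu_a=P_{\theta_a}$, where $dP_\theta\propto e^{\theta\cdot\phi(x)}\,dm(x)$ is a minimal exponential family on $\mathbb R$ with $\theta\in\mathbb R^d$ and $\phi_1(x)=x$. The $\theta_a$ are i.i.d. with a bounded density $p$, compactly supported in the interior of the natural parameter space.

Write $\mu(\theta)$, $v(\theta)$ and $I(\theta)$ for the mean, variance and Fisher information. Let $f$ be the density of the largest of $K-1$ independent means, and let $\theta_*$ be the parameter of the best of $K$ arms. Define
$$g(\theta)=\int(y-\mu(\theta))_+f(y)\,dy,\qquad b(\theta)=\frac{p(\theta)g(\theta)}{\sqrt{\det I(\theta)}},$$
$$A=\frac K2\,\mathbb E\big[v(\theta_1)f(\mu(\theta_1))\big],\qquad B=\pi\,\mathbb E\,b(\theta_*). \tag{2}$$
Both constants are finite and positive.

Asymptotic statements refer to $\lambda\to0$. Constants may depend on $K$, the prior and an auxiliary small $\varepsilon>0$, but not on $\lambda$ or the algorithm. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$.

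## III. KS Test Based Restart Framework

**Algorithm 1:** `KS-Restart`$(\mathcal B,M)$, where $1\le M\le1/\lambda$.

1. Begin each *epoch* with a fresh copy of $\mathcal B$ and an empty record for every arm. Let $N_a(k)$ count the plays of arm $a$ among the first $k$ plays of $\mathcal B$.
2. Follow $\mathcal B$. If its $k$-th play is $a$ and $N_a(k)\le M+k/M$, insert one *escort play* of an arm with the largest count. Its reward is hidden from $\mathcal B$.
3. Append every reward to the record of its arm. Let $\hat F_{n,i}$ be the empirical distribution of the $i$-th block of $n$ rewards in that record, for $n=1,2,4,\dots$. Whenever such a block is completed, restart if
$$D(\hat F_{n,1},\hat F_{n,i})>2\sqrt{\ln(iML)/n}.$$
4. Also restart when the epoch reaches $\lceil\lambda^{-2}\rceil$ rounds.

**Active Change-point Detection:** After a change, $\mathcal B$ may move to an arm that has almost no old rewards to compare against. Escort plays ensure that an arm with a long record is still observed.

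For exact constants we specify the base algorithm and add a histogram test. Put
$$\gamma(s)=\ln_+\frac1{\lambda s}+\sqrt L,\quad \delta=L^{-1/8},\quad n_1=2\lceil L^{3/2}\rceil,\quad n_0=\Big\lceil\frac1{\lambda L}\Big\rceil.$$
Let $\mathcal Q_j$ be the partition of $\mathbb R$ into the dyadic intervals of length $2^{-j}$ in $[-j,j)$ and the two tails. These partitions are nested.

**Algorithm 2:** `UCB-KS`. Run Algorithm 1 with $M=\sqrt L$ and the following choices.

- *Base algorithm $\mathcal B_0$.* Play each arm $n_1$ times. If one sample mean leads all others by at least $\delta$, commit to that arm. Otherwise let $\hat v_a$ be the average of $(X_{2i-1}-X_{2i})^2/2$ over these rewards of arm $a$, and discard the rewards. Play each arm $n_1$ more times, and then always maximize
$$U_a(s)=\bar X_{a,s}+(1+\delta)\sqrt{2\hat v_a\gamma(s)/s},$$
where $s$ counts the retained rewards of arm $a$.
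- *Histogram test.* Use the finest $\mathcal Q_j$ with at most $L^{1/4}$ cells. When a record reaches a length $N\ge n_0$, consider every $n=i2^j\le N$ with $i\le2L$ and $2^j\mid N$. Let $\hat q_0$ and $\hat q$ be the histograms of its first $n_0$ and last $n$ rewards. Restart if, for some such $n$, no probability vector $q$ satisfies
$$n_0\mathrm{KL}(\hat q_0\|q)\le L,\qquad n\,\mathrm{KL}(\hat q\|q)\le\gamma(n). \tag{3}$$

## IV. Theoretical Bounds

We use two published inequalities for $n$ i.i.d. observations. The first is $\mathbb P(D(\hat F,F)\ge z)\le2e^{-2nz^2}$ [15]. The second, for a histogram with $J\ge2$ cells and $y>J-1$, is [16, Theorem I.2]
$$\mathbb P\big(n\,\mathrm{KL}(\hat q\|q)\ge y\big)\le e^{-y}\Big(\frac{ey}{J-1}\Big)^{J-1}. \tag{4}$$

### A. Arbitrary Priors and Base Algorithms

Let $P_F$ be the supremum over $\nu$ of the probability that a fresh epoch restarts before its segment ends.

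**Lemma 1.** Algorithm 1 has $P_F=O(1/(M^2L))$, and Algorithm 2 has $P_F=o(1)$.

*Proof.* A KS alarm requires some block to be farther than $\sqrt{\ln(iML)/n}$ from the true law. This has probability at most $2(iML)^{-2}$. Sum over $i$, the arms and the $O(L)$ block lengths. The length cap is reached with probability $O(e^{-1/\lambda})$.

For the histogram test, take $q$ to be the true cell probabilities. By (4), the first condition in (3) fails with probability $o(1)$. The second fails for a given window with probability at most $\lambda n\,e^{-\sqrt L+o(\sqrt L)}$. For each arm and pair $(i,j)$, the expected number of window endpoints up to $H$ is at most $1/(\lambda2^j)=i/(\lambda n)$. The total is $O(L^3)e^{-\sqrt L+o(\sqrt L)}=o(1)$. ∎

The next bound holds even when the records are contaminated by missed changes.

**Lemma 2.** Suppose the prior has spread $d$ and a change occurs when $\mathcal B$ has made $k$ plays in the current epoch. Given the entire past, and letting the new segment run forever, the probability of no restart in the next $u$ rounds is at most
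$$C\min\{1,(L/u)^{d/2}\}+z_k, \tag{5}$$
where
$$z_k=C\min\Big\{1,\Big(\frac{\ln(ML)}{m_k}\Big)^{d/2}\Big\},\qquad m_k=\min\Big\{\frac kK,\;M+\frac kM\Big\}.$$

*Proof.* First let $8K\le u\le m_k/2$, and suppose there is no restart. Of any two consecutive plays, at least one is an escort play or an unescorted play of $\mathcal B$. After either kind, the arm played has base count at least $m_k$. It therefore had at least $m_k-u\ge u$ rewards before the change. Thus some arm has at least $u$ old rewards and at least $u/(4K)$ new ones.

Let $n$ be the largest power of two not exceeding $u/(8K)$. For this arm, the first block of length $n$ is old, and the first entirely new block has been completed. The new block has index $i\le2k/n+2$ and has passed the test.

Fix an arm whose first block is old. The past determines $G=\hat F_{n,1}$, the index $i$ and the threshold $r=2\sqrt{\ln(iML)/n}$. The new law $\nu_a$ is independent of the past. Passing the test implies
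$$D(\nu_a,G)\le r+D(\hat F_{n,i},\nu_a).$$
Split according to which interval $[sr,(s+1)r)$ contains the last distance. Since $nr^2\ge1$, the probability of passing is at most
$$\sum_{s\ge0}2e^{-2ns^2r^2}\,C((s+2)r)^d\le C'r^d.$$
A union bound over the arms, with $\ln(iML)=O(L)$, gives the first term of (5).

For $u>m_k/2$, apply the same argument to the first $\lfloor m_k/2\rfloor$ rounds. Now $i=O(M)$, which gives $z_k$. If fewer than $8K$ rounds are available in either argument, enlarge $C$. ∎

The *head* of a segment is the part before its first restart, or the whole segment if there is none. Let $h_t$ be the expected regret of the head, given everything before round $t$ and given a change at $t$.

**Lemma 3.** For either algorithm,
$$\mathcal R\le\frac{(1+K^2/M)V(\mathcal B)+K^2M\bar\Delta}{1-P_F}+\limsup_T\frac1T\sum_{t\le T}\mathbb Eh_t. \tag{6}$$
Moreover, for each $k$, the long-run expected fraction of rounds begun with base count $k$ is at most $4\lambda$.

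*Proof.* The first $k$ base plays generate at most $K(M+k/M)$ escort plays. If the last escort play of arm $a$ follows base play $k$, then $k\le KN_a(k)$. So arm $a$ receives at most $KM+K^2N_a/M$ escort plays. The numerator in (6), taken conditionally on $\nu$, therefore bounds the regret of a fresh epoch within its segment.

After any restart, the remaining segment is either empty or again geometric. Each fresh epoch is followed by another in the same segment with probability at most $P_F$. This bounds the regret outside the head by the first term of (6). A change occurs at each $t\ge2$ with probability $\lambda$, independently of the past, so summing over $t$ proves (6).

A segment contains at most $1/(1-P_F)\le2$ restarts in expectation. Each epoch begins at most two rounds with a given base count. This proves the last claim. ∎

**Theorem 1.** Let $\mathcal B$ be any stationary algorithm. If the prior has spread $d>2$ and $L\le M\le1/\lambda$, then
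$$\mathcal R(\texttt{KS-Restart}(\mathcal B,M))\le(1+C/M)V(\mathcal B)+CM.$$
Consequently,
$$V^*\le\mathcal R^*\le V^*+O(L+\sqrt{V^*}).$$
If the prior has spread 2, then $M=\sqrt L$ gives regret at most $(1+o(1))V(\mathcal B)+O(L^2)$.

*Proof.* By Lemma 2, the expected length of the head is at most
$$C\sum_{u\ge0}(1-\lambda)^u\min\{1,(L/u)^{d/2}\}+z_k/\lambda. \tag{7}$$
The sum is $O(L)$ for $d>2$ and $O(L^2)$ for $d=2$. By Lemma 3, the time average of the last term is at most $4Z$, where $Z=\sum_{k\le\lceil\lambda^{-2}\rceil}z_k$.

Put $\ell=\ln(ML)$. Summing separately over the two expressions in $m_k$ gives
$$Z=O(\ell+\ell^{d/2}M^{2-d/2})\quad(d>2),\qquad Z=O(\ell ML)\quad(d\ge2). \tag{8}$$
The first bound is $O(M)$ when $M\ge L$. The second is $o(L^2)$ when $M=\sqrt L$. Substitute in (6) and use Lemma 1. For the bound on $\mathcal R^*$, take $V(\mathcal B)\le V^*+1$ and $M=L+\sqrt{V^*}$, which is allowed because $V^*\le\bar\Delta/\lambda$. ∎

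For independent arms with bounded means, the Gittins rule with discount $1-\lambda$ attains $V^*$ [14]. When $d>2$, that rule with KS restarts thus solves the restless problem to within $O(L+\sqrt{V^*})$.

### B. Upper Bounds in Regular Models

Let $\Theta$ be the convex hull of the support of $p$. Uniformly on $\Theta$, the eigenvalues of $I$ are bounded above and away from zero, and $\mathrm{KL}(P_{\theta+h}\|P_\theta)\asymp|h|^2$. As $h\to0$,
$$\mathrm{KL}(P_{\theta+h}\|P_\theta)=\tfrac12h^\top I(\theta)h\,(1+O(|h|)).$$
Centered reward sums $S_s$ satisfy Bernstein's maximal inequality
$$\mathbb P\Big(\max_{s\le n}|S_s|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2(nv+Cy)}\Big). \tag{9}$$

The derivative of $\mu$ in the first coordinate is $v\ge c$. So $\mu(\theta_a)$ and the remaining coordinates $\xi$ of $\theta_a$ have a bounded joint density $\rho$. Hence $f$ is bounded and $\mathbb P(\mathrm{gap}\le x)=O(x)$. The function
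$$w(x)=\mathbb E\big[v(\theta_a)f(\mu(\theta_a)+x)\big]$$
is bounded and continuous, by continuity of translation in $L^1$. Note that $A=Kw(0)/2$.

For a fixed partition, merge null cells into neighbours. Let $q(\theta)$ be the vector of cell probabilities, and put $\|x\|_\theta^2=\sum_cx_c^2/q_c(\theta)$.

**Lemma 4.** For every $\varepsilon>0$, some $\mathcal Q_j$ satisfies, for all $\theta,\theta+h\in\Theta$,
$$\|q(\theta+h)-q(\theta)\|_\theta\ge\max\Big\{c|h|,\ (1-\varepsilon-C|h|)\sqrt{h^\top I(\theta)h}\Big\}.$$
In particular, a regular $d$-parameter model has spread $d$.

*Proof.* Enclose $\Theta$ in a polytope inside the interior of the natural parameter space. All $P_\theta$ with $\theta\in\Theta$ are bounded by a constant times the sum of the laws at its vertices. Step functions are dense in $L^2$ of that sum. So for any $\eta>0$ there is a step function $\tilde\phi$ on some $\mathcal Q_j$ with $\sup_\Theta\mathbb E_\theta|\tilde\phi-\phi|^2\le\eta^2$. Then
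$$h\cdot(\mathbb E_{\theta+h}\tilde\phi-\mathbb E_\theta\tilde\phi)=\int_0^1\mathrm{Cov}_{\theta+sh}(h\cdot\tilde\phi,h\cdot\phi)\,ds\ge\int_0^1h^\top I(\theta+sh)h\,ds-C\eta|h|^2.$$
By Cauchy–Schwarz, the left side is at most
$$\|q(\theta+h)-q(\theta)\|_\theta\Big(\sqrt{h^\top I(\theta)h}+\eta|h|\Big).$$
Taking $\eta$ small gives both bounds.

The cells are finitely many intervals with probabilities bounded below, so $D(P_\theta,P_{\theta+h})\ge c|h|$. The parameters in a KS ball of radius $r$ thus form a set of diameter $O(r)$ and prior mass $O(r^d)$. ∎

**Lemma 5.** We have $V(\mathcal B_0)\le(A+o(1))L^2$. With probability $1-o(1)$, $\mathcal B_0$ commits to the best arm.

*Proof.* The initial plays cost $O(L^{3/2})$. Outside an event of probability $Ce^{-cn_1\delta^2}\le\lambda$, every initial mean has error less than $\delta/2$ and every $\hat v_a\ge(1-\delta/2)v(\theta_a)$. This follows from (9) and the bound $\mathbb P(\bar Y_n\le\mathbb EY-t)\le e^{-nt^2/(2\mathbb EY^2)}$ for $Y\ge0$. The exceptional event costs $O(1)$. Off it, any commitment is correct, and commitment occurs if $\mathrm{gap}\ge2\delta$. This proves the second claim.

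Now consider the index phase, and fix an arm $a$ with $\Delta=\Delta_a\ge\sqrt\lambda$. Let $\mu^*$ and $v^*$ be the mean and variance of the best arm. We claim that its index ever falls below $\mu^*-\varepsilon\Delta$ with probability $O(\lambda/\Delta^2)$.

For $s>\bar s=C'L/\Delta^2$, with $C'$ large, this follows by summing (9). Cover $[n_1,\bar s]$ by consecutive ranges $[n/(1+\delta/2),n]$. Failure in one range requires a centered sum below $-y$, where
$$y^2=2nv^*\gamma(n)\,\frac{(1+\delta)^2(1-\delta/2)}{1+\delta/2}.$$
Since $y/n=O(L^{-1/4})=o(\delta)$, (9) bounds its probability by $2e^{-\gamma(n)}\le2\lambda ne^{-\sqrt L}$. The sum over ranges is $O(\lambda\bar se^{-\sqrt L}/\delta)$, which proves the claim. Failure therefore contributes $O(\Delta^{-2})$ expected plays of $a$.

Otherwise, $a$ is played only when $U_a(s)\ge\mu^*-\varepsilon\Delta$. Once
$$s\ge\Delta^{-2}+\frac{2(1+\delta)^2\hat v_a\gamma(\Delta^{-2})}{(1-2\varepsilon)^2\Delta^2},$$
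this requires $\bar X_{a,s}\ge\mu(\theta_a)+\varepsilon\Delta$. By (9), that happens for $O(\Delta^{-2})$ values of $s$ in expectation.

Arms with $\Delta<\sqrt\lambda$ cost $O(1)$ after averaging over the prior. Since $\hat v_a$ is unbiased,
$$V(\mathcal B_0)\le(1+O(\varepsilon))K\int_{\sqrt\lambda}^{\bar\Delta}\frac{2w(x)\ln(x^2/\lambda)}x\,dx+O(L^{3/2})=(A+O(\varepsilon)+o(1))L^2.$$
Let $\varepsilon\to0$. ∎

**Lemma 6.** In a regular two-parameter model, Algorithm 2 satisfies
$$\limsup_T\frac1T\sum_{t\le T}\mathbb Eh_t\le(B+o(1))L^2.$$

*Proof.* Call the state after a round *settled* if:

- the epoch began in the current segment;
- $\mathcal B_0$ has committed to the best arm $a$ and has made at least $2n_0$ plays;
- the first condition in (3) holds for arm $a$ with its true cell probabilities.

From a settled state, only $a$ is played until the next restart.

*Unsettled states.* Heads have average length $O(L^2)$, by (7) and (8). By Lemmas 1 and 5 and (4), with probability $1-o(1)$ the epoch following the head is settled from its round $4n_0$ to the end of the segment. By Cauchy–Schwarz, the exceptional event accounts for $o(1/\lambda)$ expected rounds. Unsettled states therefore occupy an $o(1)$ fraction of time. By (7) and (8), they contribute $o(L^2)$ to the average of $h_t$.

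*Settled states.* Consider the regret in round $u+1$ of the head. By (5) and (8), the ranges $u<L^2$ and $u>1/(\lambda L^2)$ contribute $O(L\ln L+Z)=o(L^2)$ on average.

Fix $L^2\le u\le1/(\lambda L^2)$. Take the largest $2^j\le u/L$. The first $u$ new rewards contain a tested window of length $n\ge(1-2/L)u$. If there is no restart, some $q$ satisfies (3) for this window.

Coarsen all histograms to the fixed partition of Lemma 4, which can only decrease the divergences. Write $\theta,\theta'$ for the old and new parameters of $a$. Two applications of Pinsker's inequality give
$$|q-q(\theta)|=O(L\sqrt\lambda)=o\big(\sqrt{\gamma(n)/n}\big).$$
Also $\gamma(n)/n=O(1/L)$, so the quadratic expansion of $\mathrm{KL}(\hat q\|q)$ gives
$$\|\hat q-q(\theta)\|_\theta\le r_u=(1+o(1))\sqrt{2\gamma(u)/u}.$$

Put $Y=\|q(\theta')-q(\theta)\|_\theta$ and $W=\|\hat q-q(\theta')\|_\theta$, so that $Y\le r_u+W$. Lemma 4 gives $\mathbb P(Y\le r)=O(r^2)$. Hoeffding's inequality gives $\mathbb P(W\ge z\mid\theta')\le Ce^{-cnz^2}$. Since $nr_u^2\ge\sqrt L$,
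$$\mathbb P(Y\le r_u+W,\ W\ge\varepsilon r_u)\le C\sum_{s\ge1}e^{-cs^2\varepsilon^2\sqrt L}(s+2)^2r_u^2=o(r_u^2).$$

In the remaining case $Y\le(1+\varepsilon)r_u$. By Lemma 4, $\theta'$ then lies in an ellipse about $\theta$ of area $(1+O(\varepsilon))\pi r_u^2/\sqrt{\det I(\theta)}$. Given $\theta'$, the expected gap of $a$ is $g(\theta')$. By Lebesgue differentiation, the regret in this round is at most
$$(1+O(\varepsilon))\big(2\pi b(\theta)+o(1)\big)\gamma(u)/u.$$
The $o(1)$ is bounded, is uniform in $u$, and tends to zero for almost every $\theta$.

Drop the indicator that the state is settled. The old best parameter has the law of $\theta_*$, so dominated convergence applies. Finally, $\sum_u\gamma(u)/u\le L^2/2+O(L^{3/2})$. Let $\varepsilon\to0$. ∎

### C. Lower Bounds and the Optimal Regret

We charge learning to plays with $\Delta_a<\delta$ and detection to plays with $\Delta_a\ge\delta$, so that the two costs add. Let $V_<(\mathcal B)$ be the part of $V(\mathcal B)$ due to the first kind.

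**Lemma 7.** For fixed $\varepsilon$, uniformly over stationary algorithms,
$$V_<(\mathcal B)+o(1)V(\mathcal B)\ge(A-O(\varepsilon)-o(1))L^2.$$

*Proof.* Fix an arm $a$, its coordinates $\xi$, and the other arms, whose best mean is $y$. For $\lambda^{1/2-\varepsilon}\le x<\delta$, compare the instances in which $a$ has mean $y-x$ and mean $y+\varepsilon x$. The divergence from the first law of $a$ to the second is $\kappa=(1+O(\varepsilon))x^2/(2v)$.

Let $n=\lfloor\varepsilon/\lambda\rfloor$. Let $r_0,r_1$ be the two $n$-round regrets, and let $N$ count the plays of $a$ in these rounds. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [17, Theorem 14.2]. With $E=\{N\ge n/2\}$ it gives
$$r_0+r_1\ge\tfrac14\varepsilon xn\,e^{-\kappa\mathbb E_0N}.$$
Either $\kappa\mathbb E_0N\ge(1-\varepsilon)\ln(x^2/\lambda)$, or the right side is at least $c\lambda^{-2\varepsilon^2}/x$. In both cases,
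$$x\mathbb E_0N+\lambda^{\varepsilon^2}(r_0+r_1)\ge(1-O(\varepsilon))\frac{2v\ln(x^2/\lambda)}x.$$

Integrate against $\min\{\rho(y-x,\xi),\rho(y+\varepsilon x,\xi)\}\,dx\,d\xi$ and the prior of the other arms, and sum over $a$. Since $\mathbb P(H\ge n)\ge1-\varepsilon$, the left side is at most
$$\frac{V_<(\mathcal B)+K\lambda^{\varepsilon^2}(1+1/\varepsilon)V(\mathcal B)}{1-\varepsilon}.$$
For fixed $x$, the integral of $v$ is $w(0)+o(1)$, uniformly in $x<\delta$, by continuity of translation in $L^1$. The right side is therefore at least $(A-O(\varepsilon)-o(1))L^2$. ∎

Now fix any non-stationary algorithm and $l\ge2$. Let $\boldsymbol\theta,\boldsymbol\theta'$ be the parameter vectors of segments $l-1$ and $l$. Let $a$ be the old best arm, and put $\kappa=\mathrm{KL}(P_{\theta'_a}\|P_{\theta_a})$. Let $E_u$ be the event that the first $u$ plays after the change are all $a$. Let $\alpha_u(\boldsymbol\theta)$ be the conditional probability of $E_u^c$ if the change is suppressed and the old segment continues.

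**Lemma 8.** For $u\le1/\lambda$, $x>0$ and $y>u\kappa$,
$$\mathbb E[\alpha_u;\ \mathrm{gap}(\boldsymbol\theta)\ge x]\le4\lambda u\,\mathbb EG_{l-1}/x, \tag{10}$$
$$\mathbb P(E_u^c\mid\boldsymbol\theta,\boldsymbol\theta')\le e^y\alpha_u+\frac{Cu\kappa}{(y-u\kappa)^2}. \tag{11}$$

*Proof.* Run segment $l-1$ forever. Let $e_t$ be the probability that its gap is at least $x$ and its $t$-th play is not $a$. Then $\mathbb EG_{l-1}\ge x\sum_t(1-\lambda)^{t-1}e_t$. Also,
$$\mathbb P(H<t\le H+u)\le u\lambda(1-\lambda)^{t-u-1}\le4u\lambda(1-\lambda)^{t-1}.$$
A union bound over $t$ gives (10).

The event $E_u$ depends only on the past, the algorithm's randomness and the first $u$ new rewards of arm $a$. Their log-likelihood ratio has mean $u\kappa$ and variance at most $Cu\kappa$ under $\theta'_a$. Split according to whether it exceeds $y$, and apply Chebyshev's inequality to obtain (11). ∎

**Theorem 2.** In every regular $d$-parameter model, $V^*=(A+o(1))L^2$, and
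$$\mathcal R^*-V^*=\begin{cases}\Omega(\lambda^{-1/3}),&d=1,\\ (B+o(1))L^2,&d=2,\\ \Theta(L),&d\ge3.\end{cases}$$
For every $d\ge2$, Algorithm 2, which depends only on $K$ and $\lambda$, satisfies
$$\mathcal R(\texttt{UCB-KS})\sim\mathcal R^*\sim\big(A+B\,\mathbf 1\{d=2\}\big)\ln^2(1/\lambda).$$

*Proof.* Lemmas 5 and 7 give the value of $V^*$.

*Upper bounds.* For Algorithm 2, the first term of (6) is at most $(A+o(1))L^2$. The second is at most $(B+o(1))L^2$ for $d=2$, by Lemma 6. For $d\ge3$ it is $o(L^2)$, by Lemma 4, (7) and (8). Theorem 1 also gives $\mathcal R^*-V^*=O(L)$ for $d\ge3$.

*Lower bound for $d=2$.* For $L^2\le u\le\lambda^{-1+\varepsilon}$, put $\ell_u=\ln(1/(\lambda u))$ and
$$\mathcal N_u=\{\mathrm{gap}(\boldsymbol\theta)\ge\delta,\ u\kappa\le(1-2\varepsilon)\ell_u\}.$$
Given $\boldsymbol\theta$, this event has probability $O(L/u)$. The condition on $\theta'_a$ asymptotically describes an ellipse of area $2\pi(1-2\varepsilon)\ell_u/(u\sqrt{\det I(\theta_a)})$. Lebesgue differentiation and dominated convergence give, uniformly in $u$,
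$$\mathbb E\big[(\Delta_a(\boldsymbol\theta')-\delta)_+;\ \mathcal N_u\big]\ge(2B-o(1))(1-2\varepsilon)\ell_u/u.$$

Use (11) with $y=(1-\varepsilon)\ell_u$. Its last term is $O(1/L)$ on $\mathcal N_u$, and $\mathbb P(H\ge u)=1-o(1)$. By (10), the regret in round $u$ from plays with gap at least $\delta$ is at least
$$(2B-O(\varepsilon)-o(1))\frac{\ell_u}u-\frac{CL(\lambda u)^\varepsilon}{u\delta}\,\mathbb EG_{l-1}.$$
Summing over $u$ gives $(B-O(\varepsilon)-o(1))L^2-o(1)\mathbb EG_{l-1}$.

Given the past, Lemma 7 applies to the other plays of segment $l$. Hence
$$(1+o(1))\mathbb EG_l+o(1)\mathbb EG_{l-1}\ge(A+B-O(\varepsilon)-o(1))L^2.$$
The errors are uniform in $l$ and the algorithm. Average using (1), and let $\varepsilon\to0$.

*Lower bound for $d=1$.* Fix $\delta_0>0$ with $\mathbb P(\mathrm{gap}\ge\delta_0)>0$. Take $u=\lceil\lambda^{-2/3}\rceil$ and $\mathcal N=\{\mathrm{gap}(\boldsymbol\theta)\ge\delta_0,\ u\kappa\le c_0\}$. For small $c_0$ and $y=2$, the last term of (11) is at most $1/2$ on $\mathcal N$.

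Given $\boldsymbol\theta$, the probability of $\mathcal N$ is $O(u^{-1/2})$. Lebesgue differentiation and Fatou's lemma give $\mathbb E[\Delta_a(\boldsymbol\theta');\mathcal N]\ge cu^{-1/2}$. Counting the first $u$ plays,
$$\mathbb EG_l\ge c\sqrt u-C\lambda u^{3/2}\,\mathbb EG_{l-1}.$$
Since $\lambda u^{3/2}=O(1)$, averaging gives $\mathcal R^*\ge c\lambda^{-1/3}$.

*Lower bound for $d\ge3$.* Let $\mathcal N$ be the event that both segments have gap at least $\delta_0$, arm $a$ is no longer best, and $|\theta'_a-\theta_a|\le r$. For a small fixed $\delta_0$, Lebesgue differentiation and Fatou's lemma give $\mathbb P(\mathcal N)\ge cr^d$ for all small $r$. Below, $r$ is fixed as $\lambda\to0$, and $c,C$ do not depend on it.

Choose $u=\lfloor c_1L/r^2\rfloor$ so that $u\kappa\le L/4$ on $\mathcal N$. Lemma 8 with $y=L/2$ gives
$$\mathbb E[G_l;\mathcal N]\ge cr^{d-2}L-\lambda^{1/3}\mathbb EG_{l-1}. \tag{12}$$

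We construct a stationary algorithm that avoids this cost.

1. It simulates the first $l-1$ segments internally, and so knows $\boldsymbol\theta$.
2. It plays the real arm $a$ for $\lceil\sqrt L\rceil$ rounds and checks whether the average of $\phi$ is within $C'r$ of $\mathbb E_{\theta_a}\phi$.
3. If the check passes, it plays each arm $\lceil C''L\rceil$ times and commits if one sample mean leads by $\delta_0/2$.
4. If it has not committed, it continues the simulated algorithm on fresh real rewards.

The map $\theta\mapsto\mathbb E_\theta\phi$ is bi-Lipschitz on $\Theta$. For large $C'$, Chebyshev's inequality shows that the check passes with probability $1-o(1)$ on $\mathcal N$, and with overall probability at most $Cr^d+o(1)$. For large $C''$, (9) shows that a wrong commitment has probability at most $\lambda$, and that commitment has probability $1-o(1)$ uniformly on $\mathcal N$.

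Given $\boldsymbol\theta,\boldsymbol\theta'$, these tests are independent of the continued simulation. Memorylessness of $H$ therefore yields
$$V^*\le(Cr^d+o(1))L+\mathbb EG_l-(1-o(1))\,\mathbb E[G_l;\mathcal N].$$
Insert (12) and average:
$$(1+\lambda^{1/3})\mathcal R^*\ge V^*+(cr^{d-2}-Cr^d-o(1))L.$$
For small $r$ the coefficient of $L$ is positive. Since $V^*=O(L^2)$, this proves $\mathcal R^*-V^*=\Omega(L)$. ∎

## V. Case Study 1: Thompson Sampling with Graded Rewards

Let rewards take $d+1$ fixed values in $[0,1]$, as on a rating scale. Draw each arm's probability vector independently from a common bounded density, compactly supported inside the simplex. This is a regular model with $\phi(x)=(x,\dots,x^d)$.

Thompson sampling (TS), as used in [1], replaces each reward by a Bernoulli trial with that success probability. It plays a suboptimal arm $O(\ln(en)/\Delta_a^2)$ times in $n$ rounds, in expectation [18, proof of Theorem 2]. Integrating $\min\{n\Delta_a,\ C\ln(en)/\Delta_a\}$ over the prior and over $n=H$ gives $V(\mathrm{TS})=O(L^2)$. By Theorem 1, TS with KS restarts on the original rewards has regret $O(L^2)$ whenever there are at least three reward values. This order is optimal.

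An algorithm whose detector also sees only the Bernoulli outcomes faces a regular one-parameter model with the same means. By Theorem 2, its regret is $\Omega(\lambda^{-1/3})$. The same lower bound applies to any guarantee that depends only on the means and holds for all rewards in $[0,1]$, since it must cover Bernoulli rewards.

## VI. Case Study 2: Returns with Changing Volatility

Take two Gaussian arms whose means are redrawn uniformly from $[0,1]$. If the standard deviation is known and equal to 1, then $\mathcal R^*=\Omega(\lambda^{-1/3})$.

Now also redraw each standard deviation $\sigma$, independently and uniformly from $[1,2]$. The ratio $p/\sqrt{\det I}$ is invariant under reparametrization and equals $\sigma^2/\sqrt2$. Also $g=(1-\mu)^2/2$, so $\mathbb Eg(\theta_*)=1/12$. Since $\mathbb E\sigma^2=7/3$, formula (2) gives
$$\mathcal R^*\sim\Big(\frac73+\frac{7\pi}{36\sqrt2}\Big)\ln^2(1/\lambda).$$
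The rewards are noisier, yet the optimal regret is asymptotically far smaller. A change can stay hidden only if both the mean and the volatility land near their old values.

Theorem 1 uses the means only through $0\le\Delta_a(\nu)\le\bar\Delta$. It therefore also holds when the per-round loss is a bounded gap in mean–variance or conditional value at risk.

## VII. Conclusions and Future Work

For priors of spread greater than two, KS restarts let any stationary algorithm perform almost as if it knew the change points. In regular models, hiding the change points alters the order of the optimal regret with one parameter and its leading constant with two. With three or more parameters, it adds only $\Theta(\ln(1/\lambda))$.

The results are asymptotic for fixed $K$ and prior, and they rely on simultaneous changes. For $d=1$ we proved only the lower bound needed for the separation. For $d\ge3$ we have not determined the constant in the logarithmic price.
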